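\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ecl}{\mathcal{E}_{01}}
\newcommand{\Esq}{\mathcal{E}_{\mathrm{sq}}}
\newcommand{\irr}{\operatorname{irr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Label Embedding beyond Coherence:\\ The Optimal Error of Nearest-Neighbor Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

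\begin{document}
\maketitle

\begin{abstract}
Label embedding reduces classification with $C$ classes to least-squares regression in $n\ll C$ dimensions, followed by a nearest-neighbor search among the label vectors. Zhang and Scott bounded the irreducible error of this method by the coherence of the embedding matrix. The coherence has order $\sqrt{\ln C/n}$ for random sign matrices and is never of smaller order than $n^{-1/2}$. We keep their loss and their decoder and change only the matrix. For a data-independent random matrix built from generalized quadrangles, we prove an excess risk bound whose irreducible term has expectation $O(n^{-2/3}+\ln C/n)$ under every data distribution. We prove a matching lower bound for $C\ge n^{4/3}$, which holds even for embeddings chosen with full knowledge of the distribution. We also show that no embedding can attain this rate, for polynomially many classes, unless its coherence is polynomially larger than the Welch bound.
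\end{abstract}

\section{Introduction}

A multiclass classifier assigns one of $C$ labels to a feature vector. When $C$ is very large, a model with one output per label is expensive to train and to store. \emph{Label embedding} avoids this cost by representing label $y$ as a unit vector $g_y$ of dimension $n\ll C$. A regression function is fitted to these vectors with the squared loss, and a test point receives the label whose vector is nearest to the regression output.

The saving has a statistical price, since even the best regression function may decode to a suboptimal label. We call the resulting excess risk the \emph{irreducible error}. \citet[Theorem~4]{zs} proved an excess risk bound whose irreducible term is at most $2\lambda^G/(1+\lambda^G)$, where $\lambda^G=\max_{i\ne j}|\ip{g_i,g_j}|$ is the coherence of $G=[g_1,\dots,g_C]$. They accordingly recommend matrices of low coherence. With random sign matrices, their theorem guarantees error $\epsilon$ in dimension $O(\epsilon^{-2}\ln C)$. By the bound of \citet{welch}, no matrix with $C\ge 2n$ has coherence below $(2n)^{-1/2}$.

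This paper determines how small the irreducible error of the same algorithm can be. For $C\ge n^{4/3}$ the minimax order is
\begin{equation}\label{eq:rate}
\min\Bigl\{1,\; n^{-2/3}+\frac{\ln C}{n}\Bigr\}.
\end{equation}
Dimension $O(\epsilon^{-3/2}+\epsilon^{-1}\ln C)$ therefore suffices for error $\epsilon$, and the number of classes does not affect the rate until $\ln C$ reaches $n^{1/3}$. The upper bound (Theorem~\ref{thm:main}) is a full excess risk bound that holds for all regression functions at once. Its irreducible term is bounded in expectation over the draw of the matrix, and some such averaging is necessary (Proposition~\ref{prop:barrier}). The lower bound (Theorem~\ref{thm:lower}) covers learned embeddings as well.

The gain comes from an asymmetry that coherence ignores. A positive inner product can raise the score of any of the many wrong labels. A negative inner product does harm only when it lowers the score of the one correct label. A good embedding should thus have very small positive inner products, and it can afford a few large negative ones.

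\section{Related work}

We discuss methods that compress the label space, and then the theory of their excess risk.

\subsection{Extreme classification}

\textbf{Label embedding.} \citet{hsu} embed labels with compressed sensing matrices and bound the squared error of the reconstructed label vector. \citet{mach} hash the labels several times and add the predicted bucket probabilities. This rule is nearest-neighbor decoding for an embedding made of one-hot blocks, and their analysis concerns unbiasedness and the distinguishability of labels. Our embedding also uses repeated hashing, with different blocks and unequal weights.

\textbf{Sketching.} The optimal regression output is a linear sketch of the class posterior. With a \emph{nonlinear} reconstruction, a random sketch recovers every coordinate of a probability vector to accuracy $O(\ln C/n)$ \citep{heinrich,cm}. With a linear reconstruction, the error of recovering the $\ell_1$ ball in the $\ell_\infty$ norm is at least of order $n^{-1/2}$ \citep{mathe}; see \citet{knw} for an account of both facts. Nearest-neighbor decoding maximizes linear scores. It can pass $n^{-1/2}$ because finding a large coordinate does not require accurate estimates of all coordinates. Our results show that it matches the order $\ln C/n$ once $\ln C\gtrsim n^{1/3}$, and that it cannot do so when $C\ge n^{4/3}$ and $\ln C\ll n^{1/3}$.

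\textbf{Spherical codes.} Our building block is a classical code \citep{cgs,ck}. The lower bound uses the positivity of the third moment of a Gram matrix, a standard tool for bounding the size of codes \citep{dgs}. The main new step in that proof is to extract enough information about the Gram matrix from the classification error alone.

\subsection{Excess risk bounds}

Excess risk bounds for consistent surrogates go back to \citet{zhang}, \citet{bjm} and \citet{steinwart}. A consistent convex surrogate for $C$ classes needs dimension at least $C-1$ \citep{ra}. \citet{struminsky} give quantitative guarantees for inconsistent quadratic surrogates. \citet{aa} and \citet{nueve} obtain consistency in low dimension under noise conditions, using quantiles and polytope embeddings respectively. The closest work is that of \citet{zs}, whose setting we adopt. To our knowledge, theirs is the best previous bound for the squared loss with nearest-neighbor decoding.

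\section{Label embedding by quadrangle codes}

Section~\ref{sec:codes} introduces the codes, Section~\ref{sec:problem} the problem, and Section~\ref{sec:algo} the embedding. The excess risk bound is in Section~\ref{sec:bound}, its low-noise form in Section~\ref{sec:noise}, and the lower bounds in Section~\ref{sec:lower}. All proofs are in the appendix. We write $[C]=\{1,\dots,C\}$ and $t_\pm=\max(\pm t,0)$. Implied constants are absolute unless stated otherwise.

\subsection{Quadrangle codes}\label{sec:codes}

\begin{fact}[{\citealp{cgs}; see also \citealp[Table~1]{ck}}]\label{fact:code}
For every prime power $q$ there is a set $O_q$ of $v_q=(q+1)(q^3+1)$ unit vectors in $\RR^{n_q}$, where $n_q=q(q^2-q+1)$, with the following property. Each vector has inner product $-1/q$ with $q(q^2+1)$ of the others, and inner product $1/q^2$ with the remaining $q^4$.
\end{fact}

The vectors correspond to the points of a generalized quadrangle of order $(q,q^2)$. They are the normalized projections of the standard basis onto the eigenspace of its collinearity graph with eigenvalue $-(q^2+1)$. Note that $q^3/2\le n_q\le q^3$ and $v_q\ge q^4$. If $o\in O_q$ is fixed, $o'$ is uniform on $O_q$, and $\xi=\ip{o,o'}$, then the counts above give
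\begin{equation}\label{eq:moments}
\EE\xi=0,\qquad \EE\xi^2=\frac1{n_q},\qquad \EE\xi_-=\frac{q^2+1}{v_q}\le q^{-2}.
\end{equation}

\subsection{Problem statement}\label{sec:problem}

Let $(X,Y)$ have distribution $P$ on $\cX\times[C]$, with marginal $P_\cX$ and posterior $\eta_j(x)=P(Y=j\mid X=x)$. Predicting $j$ at $x$ has regret $\Delta_j(x)=\max_i\eta_i(x)-\eta_j(x)$. The margin $d(x)$ is the smallest positive value of $\Delta_j(x)$, or $1$ if there is none. The Bayes risk is $\mathcal R^*=\EE[1-\max_i\eta_i(X)]$.

For $G\in\CC^{n\times C}$, the decoder $\beta^G(p)$ returns the smallest $j$ that minimizes $\|p-g_j\|$. The surrogate loss is $\frac12\|p-g_y\|^2$, and its risk is minimized by $f^*(x)=G\eta(x)$. The excess classification risk and the excess surrogate risk of a measurable $f:\cX\to\CC^n$ are
\[
\Ecl(f)=\EE\,\Delta_{\beta^G(f(X))}(X),\qquad \Esq(f)=\tfrac12\,\EE\|f(X)-G\eta(X)\|^2 .
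\]

\begin{definition}
The irreducible error of $G$ under $P$ is $\irr(G,P)=\Ecl(f^*)$.
\end{definition}

Every bound on $\Ecl$ in terms of $\Esq$ takes a value of at least $\irr(G,P)$ at $\Esq=0$.

\subsection{Learning algorithm}\label{sec:algo}

Training and prediction are as in \citet{zs}: fit $f$ to the pairs $(x_i,g_{y_i})$ by any regression method, and return $\beta^G\circ f$. It remains to specify $G$. Let $C\ge n\ge2$ and $a=\ln C/\ln n$. Put
\[
s=\begin{cases}\lceil 384a\rceil&\text{if }\ln C\le n^{1/6},\\ \lceil 64\ln C\rceil&\text{otherwise,}\end{cases}
\qquad\qquad w=\tfrac12 s^{-2/3}.
\]
If $n<16s$, the rate \eqref{eq:rate} is bounded below by a constant, and we take any matrix with unit columns. Otherwise, let $q_0$ and $q_1$ be the largest powers of two with $q_0^3\le n/2$ and $sq_1^3\le n/2$. For each label $y$, draw $o_{y,0}$ from $O_{q_0}$ and $o_{y,1},\dots,o_{y,s}$ from $O_{q_1}$, all uniformly and independently. Set
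\begin{equation}\label{eq:G}
g_y=\Bigl(\sqrt{1-w}\;o_{y,0},\ \sqrt{w/s}\;o_{y,1},\ \dots,\ \sqrt{w/s}\;o_{y,s}\Bigr),
\end{equation}
padded with zeros to a unit vector in $\RR^n$.

The first block divides the labels into about $n^{4/3}$ cells and largely determines which cell wins. The other blocks identify a label inside that cell. One nearest-neighbor search thus acts like a two-level label hierarchy.

\subsection{Excess risk bound}\label{sec:bound}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $C\ge n\ge2$ and $a=\ln C/\ln n$, and draw $G$ as in Section~\ref{sec:algo}. For every distribution $P$ there is a quantity $B(G,P)\ge0$ with
\[
\EE_G\,B(G,P)\le K\Bigl(n^{-2/3}+\frac{\ln C}{n}\Bigr)
\]
such that, for every realization of $G$ and every measurable $f$,
\[
\Ecl(f)\le B(G,P)+\inf_{r>0}\Bigl\{Ka\sqrt{P_\cX(d(X)<r)\,\Esq(f)}+\frac{Ka^2}{r}\,\Esq(f)\Bigr\}.
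\]
\end{theorem}

The function $f$ may depend on $G$ in any way. No condition is placed on $P$, and $a$ is bounded whenever $C$ is polynomial in $n$.

The quantity $B$ comes from a bound that applies to every embedding. Define the scores $S_j(x)=\operatorname{Re}\ip{g_j,G\eta(x)}$, and for $\gamma>0$ let
\begin{equation}\label{eq:sigma}
\sigma_\gamma(x)=\max\bigl\{\Delta_j(x):\ \max_iS_i(x)-S_j(x)\le\gamma\,\Delta_j(x)\bigr\}.
\end{equation}
We call a label $j$ \emph{competitive} if it satisfies the inequality in \eqref{eq:sigma}. A label of highest score is always competitive.

\begin{proposition}\label{prop:general}
Let $G$ have unit columns. For all $P$, all $f$ and all $\gamma,r>0$,
\[
\Ecl(f)\le \EE\,\sigma_\gamma(X)+\frac1\gamma\sqrt{8P_\cX(d(X)<r)\,\Esq(f)}+\frac{8}{\gamma^2r}\,\Esq(f).
\]
If $\gamma<1$ and $b=2\lambda^G/(1+\lambda^G-\gamma)$, then $\sigma_\gamma(x)\le b\,\mathbf 1\{d(x)\le b\}$.
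\end{proposition}

As $\gamma\to0$, the last estimate becomes the irreducible term of \citet{zs}. It can be far from the truth, as the simplest case of our construction shows.

\begin{proposition}\label{prop:simple}
Let $C\le v_q$, and assign vectors of $O_q$ to the labels by a uniformly random injection. For every $P$ and $0<\gamma<1-q^{-2}$,
\[
\EE_G\,\EE\,\sigma_\gamma(X)\le\frac{q^{-2}+(v_q-1)^{-1}}{1-q^{-2}-\gamma}\;\mathcal R^* .
\]
\end{proposition}

For example, take $C=12046$, as in the LSHTC1 dataset used by \citet{zs}, and $q=11$, so that $n=1221$. Letting $\gamma\to0$ gives $\EE_G\irr(G,P)\le0.0084\,\mathcal R^*$. By the Welch bound, every matrix of this size has $2\lambda^G/(1+\lambda^G)\ge0.052$.

\subsection{Improvement under low noise}\label{sec:noise}

A distribution satisfies the Massart condition with margin $c$ if $d(X)\ge c$ almost surely. \citet{zs} show that the irreducible error then vanishes for sufficiently small coherence. For a fixed margin, this property can be kept together with the rate $n^{-2/3}$.

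\begin{corollary}\label{cor:noise}
Fix $a\ge1$ and $c\in(0,1]$. For all sufficiently large $n$ and all $C$ with $n\le C\le n^a$, there is a random $G\in\RR^{n\times C}$ with unit columns such that:
\begin{enumerate}
\item[(a)] For every $P$, we have $\EE_G\,\EE\,\sigma_{1/8}(X)=O_{a,c}(n^{-2/3})$.
\item[(b)] For every realization of $G$, every $P$ with Massart margin $c$, and every $f$, we have $\Ecl(f)\le(512/c)\,\Esq(f)$.
\end{enumerate}
\end{corollary}

The constant in (b) has order $1/c$. The corresponding constant in \citet{zs} has order $1/c^2$.

\subsection{Optimality}\label{sec:lower}

In the lower bounds, $\cX$ is the probability simplex on $[C]$ and $\eta(x)=x$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and $C\ge n^{4/3}$ there is a distribution $P$ such that every $G\in\CC^{n\times C}$, with columns of any norms, satisfies
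\[
\irr(G,P)\ge c_0\min\Bigl\{1,\;n^{-2/3}+\frac{\ln C}{n}\Bigr\}.
\]
\end{theorem}

In this range, Theorems~\ref{thm:main} and~\ref{thm:lower} show that
\[
\sup_P\,\inf_G\,\irr(G,P)\qquad\text{and}\qquad \inf_{\text{random }G}\,\sup_P\,\EE_G\irr(G,P)
\]
both have the order \eqref{eq:rate}. In the worst case, fitting the embedding to the distribution gains at most a constant factor over \eqref{eq:G}. The next result shows that both the large coherence and the randomness of our embedding are needed.

\begin{proposition}\label{prop:barrier}
Let $C\ge264n$.
\begin{enumerate}
\item[(a)] For each $\lambda\in(0,1/4]$ there is a distribution $P$ such that every $G\in\CC^{n\times C}$ with unit columns and $\lambda^G\le\lambda$ has $\irr(G,P)\ge 2^{-15}/(n\lambda)$.
\item[(b)] For each $G\in\CC^{n\times C}$ there is a distribution $P$ with $\irr(G,P)\ge 1/(128\sqrt n)$.
\end{enumerate}
\end{proposition}

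By (a), matrices of coherence $O(n^{-1/2})$ have worst-case error of order $n^{-1/2}$, however they are randomized or learned. Reaching error $O(n^{-2/3})$ requires coherence at least of order $n^{-1/3}$.

\section{Conclusion and future work}

For the squared loss with nearest-neighbor decoding and $C\ge n^{4/3}$, the optimal irreducible error has order $\min\{1,n^{-2/3}+\ln C/n\}$. An explicit random embedding attains it, while minimizing coherence does not. It remains to find the exact order for $2n<C<n^{4/3}$, where our upper bound holds but our lower bound does not apply. It would also be useful to know whether the factor $a$ in Theorem~\ref{thm:main} can be removed for superpolynomial $C$.

\section{Limitations}

The optimality statement concerns the squared loss and the nearest-neighbor decoder. Other decoders can have smaller irreducible error, as noted in Section~2.1. The upper bound requires that $P$ not depend on the draw of $G$. Except in Proposition~\ref{prop:simple}, the constants are large and have not been optimized. We report no experiments.

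\appendix
\section{Proofs}

When a posterior $\eta$ is fixed we drop the argument $x$, choose a most likely label $y^*$, and write $m=\eta_{y^*}$. Thus $\Delta_j\le m$ for all $j$.

\subsection{Proofs of Propositions~\ref{prop:general} and~\ref{prop:simple}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix $x$. Let $e=f(x)-G\eta$ and $j=\beta^G(f(x))$, and let $i$ have the highest score. The columns have equal norms, so $\operatorname{Re}\ip{g_i-g_j,f(x)}\le0$. Hence $S_i-S_j\le2\|e\|$. If $j$ is competitive then $\Delta_j\le\sigma_\gamma$, and otherwise $\Delta_j\le2\|e\|/\gamma$. When $d\ge r$ we also have $\Delta_j\le\Delta_j^2/r$. Splitting according to the margin, as in \citet{zs}, gives
\[
\Delta_j\le\sigma_\gamma+\frac{2\|e\|}{\gamma}\mathbf 1\{d<r\}+\frac{4\|e\|^2}{\gamma^2r}.
\]
Take expectations, and use the Cauchy--Schwarz inequality and $\EE\|e\|^2=2\Esq(f)$.

For the second claim write $\lambda=\lambda^G$. For $j\ne y^*$,
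\[
S_{y^*}-S_j\ge(1-\lambda)\Delta_j-2\lambda(1-m-\eta_j)\ge(1+\lambda)\Delta_j-2\lambda .
\]
Every competitive label therefore has $\Delta_j\le b$. Finally, $\Delta_j$ is either zero or at least $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Put $\mu=q^{-2}$ and $T=\sum_{i\ne y^*}\eta_i(\mu-\ip{g_i,g_{y^*}})$. Then $S_{y^*}=\mu+(1-\mu)m-T$, and $S_j\le\mu+(1-\mu)\eta_j$ for all $j$. A competitive label thus satisfies $(1-\mu-\gamma)\Delta_j\le T$. By \eqref{eq:moments}, two distinct random vectors of $O_q$ have mean inner product $-1/(v_q-1)$. Hence $\EE_GT=(1-m)(\mu+(v_q-1)^{-1})$. Now average over $X$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{lemma}\label{lem:collide}
Place countably many weights $\omega_i\ge0$ of total $1$ independently and uniformly into $v$ cells. For a cell $z$, let $U_z$ be its total weight minus its largest weight, with $U_z=0$ for an empty cell. Then $U=\max_zU_z$ satisfies $\EE U\le v^{-1/2}$.
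\end{lemma}

\begin{proof}
If the cell $z$ has total weight $T_z$, then
\[
\sum_{i\ne i'\text{ in }z}\omega_i\omega_{i'}=T_z^2-\sum_{i\text{ in }z}\omega_i^2\ge T_zU_z\ge U_z^2 .
\]
Two weights share a cell with probability $1/v$. Summing over the cells gives $\EE U^2\le1/v$.
\end{proof}

We next study one block. Fix $\eta$, draw $o_1,\dots,o_C$ independently and uniformly from $O_q$, and define the block scores $b_j=\sum_i\eta_i\ip{o_i,o_j}$. Labels that receive the same vector form a cell. Choose a most likely label in each nonempty cell, and write $j'$ for the label chosen in the cell of $j$.

\begin{lemma}\label{lem:block}
There is a random variable $R\ge0$ with $\EE R\le4q^{-2}$ such that, for all $j$:
\begin{enumerate}
\item[(a)] $b_{y^*}-b_j\ge m-\eta_{j'}-R$;
\item[(b)] if $j\ne j'$, then $\eta_j\le R/2$;
\item[(c)] if $\eta_j\ge m/2$, then $b_{y^*}-b_j\ge\Delta_j-R$.
\end{enumerate}
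\end{lemma}

\begin{proof}
Let $Z=\sum_i\eta_i\ip{o_i,o_{y^*}}_-$, let $U$ be as in Lemma~\ref{lem:collide} for the weights $\eta_i$, and put $R=Z+q^{-2}+2U$. By \eqref{eq:moments} and Lemma~\ref{lem:collide}, $\EE R\le4q^{-2}$. Distinct vectors of $O_q$ have inner product at most $q^{-2}$, so
\[
b_{y^*}\ge m-Z,\qquad b_j\le\eta_{j'}+U+q^{-2}.
\]
This proves (a). If $j\ne j'$ then $\eta_j\le U$, which proves (b). For (c) it suffices to show $\eta_{j'}\le\eta_j+U$. This is clear if $j=j'$. Otherwise $\eta_{j'}-\eta_j\le m/2\le\eta_j\le U$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\bar b_j$ be the average of the scores of $j$ in $s$ independent blocks drawn from $O_q$. Let $\cA$ be the event that $|\bar b_j-\eta_j|\le m/16$ for all $j$. If
\[
m\ge m_0:=16\,C^{64/s}/n_q,
\]
then $\PP(\cA^c)\le2/C$.
\end{lemma}

\begin{proof}
Condition on the $s$ vectors of label $j$. By \eqref{eq:moments},
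\[
\frac sm(\bar b_j-\eta_j)=\sum_{t=1}^s\sum_{i\ne j}\frac{\eta_i}{m}\ip{o_{i,t},o_{j,t}}
\]
is a sum of independent centered variables in $[-1,1]$, with total variance at most $V=s/(mn_q)$. By Bennett's inequality, such a sum exceeds $u$ in absolute value with probability at most $2\exp(-\frac u2\ln(1+u/V))$. For $u=s/16$ this equals
\[
2\exp\Bigl(-\frac s{32}\ln\Bigl(1+\frac{mn_q}{16}\Bigr)\Bigr)\le\frac2{C^2}.
\]
A union bound over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<16s$, then either $n=O(1)$ or $n=O(\ln C)$, and we may take $B=1$. Assume $n\ge16s$, so that $q_0,q_1\ge2$. Set $\gamma=w/8$ and $B(G,P)=\EE\,\sigma_\gamma(X)$.

We have $1/\gamma=16s^{2/3}=O(a)$. This is clear when $s=\lceil384a\rceil$. In the other case, $(\ln C)^{2/3}\le n^{-1/18}\ln C\le18a$. Proposition~\ref{prop:general} now gives the stated inequality for $\Ecl(f)$. By Fubini's theorem, it remains to bound $\EE_G\sigma_\gamma$ for a fixed posterior.

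Let $b_j$, $j'$ and $R_0$ refer to the first block. Let $\bar b_j$ and $\bar R$ be the averages of the scores and of the variables $R$ over the other $s$ blocks. Then $S_j=(1-w)b_j+w\bar b_j$. We claim that
\begin{equation}\label{eq:claim}
\sigma_\gamma\le8R_0+2w\bar R\qquad\text{on the event }\cA .
\end{equation}
This is clear if $R_0\ge m/8$. So assume $R_0<m/8$, and let $j$ be competitive. Then $S_i-S_j\le wm/8$ for every $i$. Taking $i=y^*$ and using Lemma~\ref{lem:block}(a) and $\cA$, we obtain
\[
wm/8\ge(1-w)(m-\eta_{j'}-R_0)-wm/8 .
\]
Since $w\le1/2$, it follows that $\eta_{j'}\ge5m/8$. Suppose that $j\ne j'$. Then $\eta_j\le m/16$ by Lemma~\ref{lem:block}(b), and $b_j=b_{j'}$. Hence
\[
S_{j'}-S_j=w(\bar b_{j'}-\bar b_j)\ge wm\bigl(\tfrac58-\tfrac1{16}-\tfrac18\bigr)>wm/8,
\]
a contradiction. Thus $j=j'$ and $\eta_j\ge m/2$. Lemma~\ref{lem:block}(c) now applies in every block and gives
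\[
\gamma\Delta_j\ge S_{y^*}-S_j\ge\Delta_j-R_0-w\bar R .
\]
So $\Delta_j\le2(R_0+w\bar R)$, which proves \eqref{eq:claim}.

Let $m_0$ be as in Lemma~\ref{lem:uniform} with $q=q_1$. If $m<m_0$ then $\sigma_\gamma<m_0$. Otherwise we use \eqref{eq:claim} and that lemma. In both cases,
\[
\EE_G\sigma_\gamma\le32q_0^{-2}+8wq_1^{-2}+m_0+2/C .
\]
Since $q_0^3>n/16$ and $q_1^3>n/(16s)$, the first two terms are $O(n^{-2/3})$, and $m_0\le512\,sC^{64/s}/n$. If $\ln C\le n^{1/6}$, then $s=O(n^{1/6})$ and $C^{64/s}\le n^{1/6}$, so $m_0=O(n^{-2/3})$. Otherwise $s=O(\ln C)$ and $C^{64/s}\le e$, so $m_0=O(\ln C/n)$. Finally, $2/C\le2/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noise}}

\begin{proof}
Constants in this proof depend on $a$ and $c$. Let $s=\lceil384a/c\rceil$, and let $q$ be the largest power of two with $sq^3\le n$. Use $s$ independent blocks from $O_q$ with equal weights, so that $S_j=\bar b_j$. Take $\gamma=1/8$.

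On $\cA$, a competitive label satisfies $\Delta_j-m/8\le m/8$, so $\eta_j\ge m/2$. Lemma~\ref{lem:block}(c) then gives $\Delta_j\le2\bar R$. As $m_0=O(n^{-5/6})$, we obtain
\[
\EE_G\sigma_{1/8}\le8q^{-2}+m_0+2/C=O(n^{-2/3}).
\]

For large $n$ we have $v_q\ge n$. Two given labels then agree in at least $cs/8$ blocks with probability at most $2^sn^{-48a}$. So for large $n$, with probability at least $1/2$, no pair does. Condition on this event. This at most doubles $\EE_G\sigma_{1/8}$, which proves (a). All inner products between different labels now lie in $[-1/q,\;c/8+q^{-2}]$, so $\lambda^G\le c/4$ for large $n$. In Proposition~\ref{prop:general} we then have $b<c$, and taking $r=c$ proves (b).
\end{proof}

\subsection{Test posteriors}

For the lower bounds, identify $\CC^n$ with $\RR^{2n}$ and put $D_{ij}=\|g_i-g_j\|^2$. The difference $\sum_i\eta_iD_{ij}-\|G\eta-g_j\|^2$ does not depend on $j$. Hence $\beta^G(G\eta)$ minimizes $\sum_i\eta_iD_{ij}$ over $j$, and it does not change when $G$ is multiplied by a positive scalar. We will use the fact that a real symmetric matrix $M$ satisfies
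\begin{equation}\label{eq:rank}
\operatorname{rank}(M)\sum_{i,j}M_{ij}^2\ge(\operatorname{tr}M)^2 .
\end{equation}

Fix $N\le C$. For $k\ge2$ and $0<\theta\le1$, the \emph{test} $T(k,\theta)$ draws $y_0,\dots,y_k$ independently and uniformly from $[N]$ and returns the posterior
\[
\eta=\frac{\theta e_{y_0}+\sum_{t=0}^ke_{y_t}}{k+1+\theta},
\]
where $e_y$ is the point mass at $y$. Let $\err(k,\theta)$ be the expected regret of $\beta^G(G\eta)$ under this test. For $t\in[k]$ define
\[
W_t=\sum_{u\in[k]\setminus\{t\}}(D_{y_0y_u}-D_{y_ty_u}),
\qquad
p(k,\theta)=\PP\bigl(W_t>\theta D_{y_0y_t}\text{ for some }t\in[k]\bigr).
\]
We have $(k+1+\theta)\sum_i\eta_i(D_{iy_0}-D_{iy_t})=W_t-\theta D_{y_0y_t}$. So on the event defining $p$, the decoder does not return $y_0$. If the sampled labels are also distinct, its regret is at least $\theta/(k+2)$. Therefore
\begin{equation}\label{eq:p}
p(k,\theta)\le\frac{k+2}{\theta}\err(k,\theta)+\frac{k^2}{N}.
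\end{equation}

In the next two lemmas, $G$ is scaled so that $1$ is a median of $D_{y_0y_1}$. We put
\[
Q_{ij}=1-D_{ij},\qquad \pi(\theta)=\PP(|Q_{y_0y_1}|>\theta).
\]
Tests with three labels control both tails of $Q$.

\begin{lemma}\label{lem:pair}
For $0<\theta\le1$, we have $\pi(\theta)\le512\,\err(2,\theta/16)/\theta+32/N$.
\end{lemma}

\begin{proof}
Let $p=p(2,\theta/16)$. For independent uniform labels $i,j,l\in[N]$, symmetry shows that
\begin{equation}\label{eq:triple}
|D_{il}-D_{jl}|\le(\theta/16)D_{ij}
\end{equation}
fails with probability at most $2p$. Since $D_{ij}\le4\max(D_{il},D_{jl})$, inequality \eqref{eq:triple} implies that each of $D_{il}$ and $D_{jl}$ is at least $1-\theta/4$ times the other.

Take four independent uniform labels $y_0,\dots,y_3$, and apply this along the path $y_0,y_1,y_2,y_3$. With probability at least $1-4p$, each of $D_{y_0y_1}$ and $D_{y_2y_3}$ is at least $1-\theta/2$ times the other. This conclusion fails if $D_{y_0y_1}>1+\theta$ and $D_{y_2y_3}\le1$. It also fails if $D_{y_0y_1}<1-\theta$ and $D_{y_2y_3}\ge1$. By independence, these two events have total probability at least $\pi(\theta)/2$. Thus $\pi(\theta)\le8p$, and \eqref{eq:p} applies.
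\end{proof}

Larger tests control the upper tail of $Q$ much more strongly, because any one of about $k^2$ pairs can cause an error.

\begin{lemma}\label{lem:sparse}
Let $2\le k\le N$ and $0<\theta\le1$, and suppose that $p=p(k,\theta)<1/44$. One can delete at most $(4p+16\pi(\theta)+2/k)N$ labels from $[N]$ so that fewer than $N^2/k^2$ unordered pairs of distinct remaining labels have $Q_{ij}>7\theta$.
\end{lemma}

\begin{proof}
For distinct $t,u\in[k]$, let $W_{tu}$ be the sum $W_t$ without its term $u$. It does not involve $y_u$, and
\[
W_t=W_{tu}+Q_{y_ty_u}-Q_{y_0y_u}.
\]
Define the events
\[
A_{tu}=\{W_{tu}\ge-4\theta,\ |Q_{y_0y_t}|\le\theta\},\qquad A'_u=\{|Q_{y_0y_u}|\le\theta\}.
\]
If both hold and $Q_{y_ty_u}>7\theta$, then $W_t>2\theta\ge\theta D_{y_0y_t}$, so the event defining $p$ occurs.

Exchanging $y_0$ and $y_t$ changes the sign of $W_t$, so $\PP(W_t<-\theta D_{y_0y_t})\le p$. The event $A_{tu}$ holds whenever $W_t\ge-\theta D_{y_0y_t}$ and the three numbers $Q_{y_0y_t},Q_{y_0y_u},Q_{y_ty_u}$ lie in $[-\theta,\theta]$. Hence $\PP(A_{tu}^c)\le p+3\pi(\theta)$. Delete each label $i$ for which
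\[
\PP(A_{tu}^c\mid y_t=i)>\tfrac14\qquad\text{or}\qquad\PP\bigl((A'_u)^c\mid y_u=i\bigr)>\tfrac14 .
\]
These conditions do not depend on $t$ and $u$. By Markov's inequality, at most $(4p+16\pi(\theta))N$ labels are deleted. The event $A_{tu}$ does not involve $y_u$, and $A'_u$ does not involve $y_t$. So all remaining labels $i,j$ satisfy
\begin{equation}\label{eq:half}
\PP(A_{tu}\cap A'_u\mid y_t=i,\ y_u=j)\ge\tfrac12 .
\end{equation}

Join two distinct remaining labels by an edge if $Q_{ij}>7\theta$. Let $H$ be an edge-maximal subgraph in which all degrees are at most $h=\lceil N/k\rceil\le2N/k$. Suppose that $H$ has at least $N^2/k^2$ edges. Let $J$ count the pairs $t<u$ in $[k]$ for which $\{y_t,y_u\}$ is an edge of $H$. Let $J'$ count those among them for which $A_{tu}\cap A'_u$ also holds. Then $z=\EE J\ge(k-1)/k\ge1/2$, and $\EE J'\ge z/2$ by \eqref{eq:half}. Separating equal, overlapping and disjoint pairs of indices gives
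\[
\EE J'^2\le\EE J^2\le z+2k\frac hN z+z^2\le5z+z^2\le11z^2 .
\]
Thus $p\ge\PP(J'>0)\ge(\EE J')^2/\EE J'^2\ge1/44$, a contradiction.

So $H$ has fewer than $N^2/k^2$ edges, and at most $2N/k$ of its vertices have degree $h$. Delete these as well. By maximality, every edge between two remaining labels belongs to $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The theorem follows from Lemma~\ref{lem:twothirds} when $\ln C\le n^{1/3}$, and from Lemma~\ref{lem:log} otherwise.

\begin{lemma}\label{lem:twothirds}
For all sufficiently large $n$ and all $C\ge n^{4/3}$, there is a distribution $P$ with $\inf_G\irr(G,P)=\Omega(n^{-2/3})$.
\end{lemma}

\begin{proof}
Let $N=\lfloor n^{4/3}\rfloor$, $\kappa=2^{-11}$ and $\tau=An^{-1/3}$. The absolute constant $A\ge1$ is chosen in the last step, and no implied constant before that step depends on it. For the integers $l\ge0$ with $2^{-l}\ge N^{-1/3}$, put
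\[
\theta_l=2^{-l},\qquad k_l=\lfloor\kappa\sqrt N\,\theta_l^{4/3}\rfloor .
\]
Then $k_l\ge\lfloor\kappa N^{1/18}\rfloor\ge2$ for large $n$. Let $P_\cX$ be the mixture, with equal weights, of:
\begin{enumerate}
\item[(i)] $T(2,\theta/16)$, with $\theta$ uniform on $(0,\tau]$;
\item[(ii)] $T(2,\theta/16)$, with $\theta$ of density $1/(\theta\ln N)$ on $[1/N,1]$;
\item[(iii)] $T(k_l,\theta_l)$, with $l$ drawn with probability proportional to $\theta_l^{1/3}$.
\end{enumerate}
Fix $G$ and let $\epsilon=\irr(G,P)$. We may assume $\epsilon\le n^{-2/3}$. Each of the three components has expected regret at most $3\epsilon$.

\emph{Step 1: normalization.} Suppose that $0$ is a median of $D_{y_0y_1}$. Then at least $N/2$ labels in $[N]$ share one vector, and the decoder can return at most one of them. So $\err(2,\theta/16)\ge(\theta/64)(1/2-5/N)$, and component (i) gives $\epsilon=\Omega(n^{-1/3})$. This is a contradiction for large $n$. We can therefore scale $G$ so that $1$ is a median.

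\emph{Step 2: consequences of the tests.} Lemma~\ref{lem:pair} and components (i) and (ii) give
\begin{align}
\EE\min(Q_{y_0y_1}^2,\tau^2)&=\int_0^\tau2\theta\pi(\theta)\,d\theta\le3072\,\epsilon\tau+32/N,\label{eq:second}\\
\nu:=\EE\min(|Q_{y_0y_1}|,1)&=\int_0^1\pi(\theta)\,d\theta\le1536\,\epsilon\ln N+33/N=O(n^{-2/3}\ln n).\label{eq:first}
\end{align}
We have $\sum_l\theta_l^{1/3}\le5$ and $\epsilon\sqrt N\le1$. So \eqref{eq:p} and component (iii) give
\[
\sum_lp(k_l,\theta_l)\le2\kappa\sqrt N\sum_l\theta_l^{1/3}\err(k_l,\theta_l)+\kappa^2\sum_l\theta_l^{8/3}\le30\kappa+2\kappa^2\le\frac1{64}.
\]

\emph{Step 3: deleting labels.} Apply Lemma~\ref{lem:sparse} for every $l$. We have $\sum_l\pi(\theta_l)\le\sum_l\nu/\theta_l\le2\nu N^{1/3}=o(1)$ and $\sum_l1/k_l=o(1)$. So at most $(1/16+o(1))N$ labels are deleted in total. Also delete each $i$ with
\[
\frac1N\sum_{j\in[N]}\min(|Q_{ij}|,1)>8\nu .
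\]
There are at most $N/8$ of these. For large $n$, the remaining set $V$ has $|V|\ge N/2$.

For $i\in V$, more than half of the labels $u\in[N]$ have $|Q_{iu}|<1$, and hence $D_{iu}<2$. Any two labels $i,j\in V$ have such a label $u$ in common. So $D_{ij}\le8$ and $-7\le Q_{ij}\le1$. It follows that
\begin{equation}\label{eq:rows}
\frac1{|V|}\sum_{j\in V}|Q_{ij}|\le112\,\nu\qquad\text{for all }i\in V .
\end{equation}

\emph{Step 4: the positive part of the third moment.} From now on matrices are restricted to $V\times V$. We write $\|M\|_t^t=|V|^{-2}\sum_{i,j\in V}|M_{ij}|^t$, and $M_+$ denotes the entrywise positive part. Each positive off-diagonal entry of $Q$ is at most $14N^{-1/3}$ or lies in $(7\theta_l,14\theta_l]$ for some $l$. By Lemma~\ref{lem:sparse}, the entries of the latter kind form a fraction at most $8/k_l^2$ of all entries. Including the diagonal,
\[
\|Q_+\|_3^3\le\frac2N+\frac{14^3}N+\sum_l\frac{8(14\theta_l)^3}{k_l^2}=O\Bigl(\frac1N\Bigl(1+\sum_l\theta_l^{1/3}\Bigr)\Bigr)=O(n^{-4/3}).
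\]

\emph{Step 5: positivity and rank.} Let $\bar g$ be the mean of the vectors $g_i$, $i\in V$, and put $\tilde Q_{ij}=2\ip{g_i-\bar g,g_j-\bar g}$. This matrix is obtained from $Q$ by subtracting its row and column means and adding its overall mean. By \eqref{eq:first} and \eqref{eq:rows},
\begin{equation}\label{eq:close}
\max_{i,j\in V}|\tilde Q_{ij}-Q_{ij}|\le336\,\nu=o(n^{-1/2}).
\end{equation}
Since
\[
\sum_{i,j\in V}\tilde Q_{ij}^3=8\,\Bigl\|\sum_{i\in V}(g_i-\bar g)^{\otimes3}\Bigr\|^2\ge0,
\]
we have $\|\tilde Q\|_3^3\le2\|\tilde Q_+\|_3^3$. Step 4 and \eqref{eq:close} give $\|\tilde Q_+\|_3=O(n^{-4/9})$. Using \eqref{eq:close} once more, we obtain $\|Q\|_3^3\le K_1n^{-4/3}$ for an absolute constant $K_1\ge1$.

The matrix $\tilde Q$ has rank at most $2n$, and its diagonal entries are $1+o(1)$. By \eqref{eq:rank} and \eqref{eq:close}, $\|Q\|_2^2\ge1/(3n)$ for large $n$.

\emph{Step 6: conclusion.} Every real $t$ satisfies $t^2\le\min(t^2,\tau^2)+|t|^3/\tau$. Using \eqref{eq:second} and $|V|\ge N/2$, we get
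\[
\frac1{3n}\le\|Q\|_2^2\le4\Bigl(3072\,\epsilon\tau+\frac{32}N\Bigr)+\frac{K_1}{An}.
\]
Choose $A=6K_1$. Since $1/N=o(1/n)$, we conclude that $\epsilon\tau=\Omega(1/n)$, that is, $\epsilon=\Omega(n^{-2/3})$.
\end{proof}

The remaining case uses an information argument that does not depend on the decoder. The geometric weights follow an idea of \citet{dipw}. Inequality \eqref{eq:info} is a form of the bound on the projection entropy of a self-similar measure \citep{fh}, and we include a proof.

\begin{lemma}\label{lem:log}
For all sufficiently large $n$ and all $C$ with $\ln C\ge n^{1/3}$, there is a distribution $P$ with $\inf_G\irr(G,P)\ge\theta/8$, where $\theta=\min\{1/2,\ \ln C/(32n)\}$.
\end{lemma}

\begin{proof}
Let $\rho=1-\theta$. Draw $y_0,y_1,y_1',y_2,y_2',\dots$ independently and uniformly from $[C]$, and put $y_0'=y_0$. Define
\[
Z=\sum_{t\ge0}\theta\rho^te_{y_t},\qquad Z'=\sum_{t\ge0}\theta\rho^te_{y'_t},\qquad\eta=\tfrac12(Z+Z').
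\]
Let $P_\cX$ be the law of $\eta$, and fix $G$. We first show that the mutual information satisfies
\begin{equation}\label{eq:info}
I(y_0;GZ)\le2n\ln(1/\rho).
\end{equation}
Let $\zeta$ be an independent standard Gaussian vector in $\RR^{2n}$. Put $\phi(\delta)=h(GZ+\delta\zeta)-h(\delta\zeta)$, where $h$ is differential entropy. With $M=\max_y\|g_y\|$, the Gaussian maximum entropy bound gives $0\le\phi(\delta)\le n\ln(1+M^2/\delta^2)$. The vector $GZ-\theta g_{y_0}$ is independent of $y_0$ and has the law of $\rho GZ$. Hence $I(y_0;GZ+\delta\zeta)=\phi(\delta)-\phi(\delta/\rho)$, and
\[
\sum_{t=1}^TI(y_0;GZ+\rho^t\zeta)=\phi(\rho^T)-\phi(1)\le n\ln(1+M^2\rho^{-2T}).
\]
Dividing by $T$ shows that $\liminf_{t\to\infty}I(y_0;GZ+\rho^t\zeta)\le2n\ln(1/\rho)$. Mutual information is lower semicontinuous under weak convergence, so \eqref{eq:info} follows.

The vectors $GZ$ and $GZ'$ are independent given $y_0$. Therefore
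\[
I(y_0;G\eta)\le I(y_0;GZ)+I(y_0;GZ')\le4n\ln(1/\rho)\le8n\theta\le\tfrac14\ln C .
\]
By Fano's inequality, the decoder returns $y_0$ with probability at most $1/4+\ln2/\ln C\le1/2$.

The posterior $\eta$ arises by placing one weight $\theta$ at $y_0$, and further weights of size at most $\theta/2$ at independent uniform labels. With $U$ as in Lemma~\ref{lem:collide}, we have $\eta_{y_0}\ge\theta$ and $\eta_j\le\theta/2+U$ for $j\ne y_0$. Hence $\irr(G,P)\ge\theta/4-C^{-1/2}$. Since $\ln C\ge n^{1/3}$, this is at least $\theta/8$ for large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
Take $N=C$. For any scaling of $G$, the $C\times C$ matrix with entries $Q_{ij}=1-D_{ij}$ has unit diagonal and rank at most $2n+2\le4n$. By \eqref{eq:rank},
\begin{equation}\label{eq:welch}
\frac1{4n}\le\frac1C+\frac1{C^2}\sum_{i\ne j}Q_{ij}^2 .
\end{equation}

(a) Let $\tau=3\lambda$, and let $P_\cX$ be given by $T(2,\theta/16)$ with $\theta$ uniform on $(0,\tau]$. The off-diagonal entries of $D$ lie in $[2-2\lambda,2+2\lambda]$, and so does any median of $D_{y_0y_1}$. After scaling a median to $1$, we have $|Q_{ij}|\le2\lambda/(1-\lambda)\le\tau$ for $i\ne j$. By \eqref{eq:welch} and Lemma~\ref{lem:pair},
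\[
\frac1{4n}\le\frac1C+\int_0^\tau2\theta\pi(\theta)\,d\theta\le\frac{33}C+1024\,\tau\irr(G,P).
\]
Since $33/C\le1/(8n)$, we obtain $\irr(G,P)\ge1/(24576\,n\lambda)$.

(b) Let $\theta=1/(2\sqrt n)$, and suppose that $\beta^G(G\eta)$ has regret below $\theta/64$ for every posterior $\eta$. In the test $T(2,\theta/16)$, the decoder then returns $y_0$ whenever the three labels are distinct. So the columns of $G$ are distinct, and \eqref{eq:triple} holds for all distinct $i,j,l$. As in Lemma~\ref{lem:pair}, each off-diagonal entry of $D$ is at least $1-\theta/2$ times any other. Scale the largest entry to $1$. Then $0\le Q_{ij}\le\theta/2$ for $i\ne j$, and \eqref{eq:welch} gives $1/(4n)\le1/C+1/(16n)$, a contradiction. Some posterior therefore has regret at least $\theta/64=1/(128\sqrt n)$, and we let $P_\cX$ be the point mass at that posterior.
\end{proof}

\end{document}
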